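# Telling outliers from lack of fit in localised regression: the value of a few trusted covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A localised regression fit follows departures from a parametric model, and for the same reason it follows clusters of outliers. We determine how far this conflict is resolved by $N$ trusted covariate vectors, observed without responses, when the $n$ main observations contain an unknown proportion $\epsilon\le1/4$ of Huber contamination. We assume a smooth convex loss with bounded score, a strongly convex risk, a bounded regression function, and a design density bounded away from zero and infinity. The design density need not be smooth. We construct a bandwidth rule whose risk is, up to a constant, at most an oracle bound plus $\min\{\epsilon,\log(2n\epsilon^2)/N\}$. The extra term is absent if $n\epsilon^2\le1$. Once $n\epsilon^2$ exceeds a constant, this term is unavoidable, in the worst case over designs and error laws, for every estimator that is rate optimal on clean data over smoothness balls of all radii. Among design classes closed under dyadic averaging, we characterise those for which no trusted sample is needed. For arbitrary designs and arbitrary bounded estimators fitted on separate data, we prove a related oracle inequality with leading constant one.

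**MSC2020 subject classifications:** Primary 62G08, 62G35; secondary 62C20.

**Keywords and phrases:** Adaptation, bandwidth selection, Bregman divergence, contamination, localisation, unlabelled data.

## 1. Introduction

This paper studies how much to localise a robust regression fit when the model may be wrong and the data may contain outliers. Local fitting of a parametric model connects parametric and nonparametric inference, see [22], [14], [11] and [12]. Naito and Penev [21] developed it for Bregman divergences, including losses with a bounded score. They showed that a little localisation asymptotically improves the risk of the global estimator.

The risk in that result is evaluated under the distribution that generates the sample. If the sample is contaminated, following the outliers therefore counts as an improvement. The examples in Section 5.3 of [21] show that the local estimator does follow clustered outliers more than the global one. Lack of fit calls for a small bandwidth and contamination calls for a large one. The data-driven choice was left open in [21].

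Robust bandwidth selectors, such as those in [4], [17] and [7], address heavy-tailed errors. Rates under arbitrary outliers have been obtained for given function classes, see [6], [10], [25] and [20]. The recent general theory of Li and Neykov [18] takes both the class and the contamination level as known. The closest work on adaptation is negative. Liu and Gao [19] proved that, for pointwise density estimation in Huber's model [15], one cannot adapt to smoothness and to the contamination level together.

The same obstruction is present in regression, but we show that information on the covariates alone removes it. To imitate a feature of the regression function, outliers must be added where the feature is to appear. They leave a surplus of design points there, and true lack of fit does not. The surplus has to be checked only along the differences between competing fits. A trusted sample can thus be useful even when it is far too small to estimate the design density.

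Our main result determines the value of such a sample up to constants. Under the assumptions of Section 3.1, consider the estimators that attain the minimax rate on clean data over smoothness balls of every radius around the model. If $n\epsilon^2$ exceeds a constant, their best possible worst-case risk at the contaminated parametric model is of order

$$
\frac1n+\epsilon^2+\min\left\{\epsilon,\ \frac{\log(n\epsilon^2)}{N}\right\}. \tag{1.1}
$$

The first two terms are the risk of the global robust estimator. The third is the price of being able to follow lack of fit. The same price is added to the minimax rate on every smoothness ball. One bandwidth rule attains all these rates without knowing $\epsilon$ or the smoothness. For small $\epsilon$, of order $\epsilon^{-2}\log(n\epsilon^2)$ trusted covariate vectors are necessary and sufficient for the price to be negligible on every ball.

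Several ideas that we use have earlier sources. Small trusted samples were studied in [5], where the trusted observations are complete. Comparing a contaminated sample with a clean one is the basis of semi-supervised novelty detection [1]. Clean covariates improve rates in the linear model of [9], but there the covariates of the main sample are themselves uncontaminated. Our selection rule is of Goldenshluger–Lepski type [13], with a new data-driven majorant. Our lower bound combines the mimicking argument of [19] with a change of measure as in [3]. Section 4 builds on Q-aggregation [8], [16].

Section 2 defines the estimators. Section 3 gives the oracle inequality, the matching lower bound and the characterisation of design classes. Section 4 treats arbitrary estimators and arbitrary designs. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Setup and estimators

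### 2.1. Setup

Let $\mathbb D=[0,1]^d$, and let $F$ be a distribution on $\mathbb R\times\mathbb D$ with covariate density $q$. We observe two independent samples,

$$
(Y_1,X_1),\dots,(Y_n,X_n)\sim_{i.i.d.}P=(1-\epsilon)F+\epsilon Q,
\qquad X'_1,\dots,X'_N\sim_{i.i.d.}q. \tag{2.1}
$$

The proportion $\epsilon$ and the distribution $Q$ on $\mathbb R\times\mathbb D$ are unknown. The second sample is the *trusted sample*. We allow $N=0$, in which case a quotient with denominator $N$ is read as $+\infty$.

The two empirical measures are denoted by $P_n$ and $q_N$, and integrals are written $Pg$, $qg$ and so on. The norm $\|\cdot\|$ is that of $L^2(\mathbb D,dx)$, and $a\wedge b=\min\{a,b\}$.

As in Section 4 of [21], let $U$ be strictly convex, with a bounded derivative $u$ and $u(0)=0$. The Bregman divergence between the residual and zero gives, up to an additive constant, the risk

$$
\mathcal R(f)=\int\{U(y-f(x))-U(y)\}\,dF(y,x).
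$$

Its minimiser $\mu$ solves $E_F[u(Y-\mu(x))\mid X=x]=0$ and is our target. For even $U$ and symmetric errors it is the usual regression function. The parametric model is

$$
m(x,\theta)=H(\theta^T\tilde x),\qquad H=G^{-1}.
$$

Here $G$ is a link function and $\tilde x$ lists the monomials in $x$ of degree at most $p$. The model of [21] has $p=1$. We fix $T>0$ and put $I=H([-T,T])$. All estimators take values in $I$.

### 2.2. Local estimators

Partition $\mathbb D$ into $D_k=2^{kd}$ dyadic cubes of side $2^{-k}$, the cells of level $k$. Let $J$ be the largest $k$ with $D_k\le n$, and put $\sigma_k=\sqrt{D_k/n}$.

For a cell $A$, let $A^*$ be the union of the at most $5^d$ cells of the same level that lie within two steps of $A$ in each coordinate. Put $\Theta_A=\{\theta:|\theta^T\tilde x|\le T\text{ on }A^*\}$. For $t$ in a cell $A$ of level $k$, choose measurably

$$
\hat\theta_k(t)\in\arg\min_{\theta\in\Theta_A}\sum_{i=1}^nK\big(2^k(X_i-t)\big)\,U\big(Y_i-m(X_i,\theta)\big),
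\qquad \hat\mu_k(t)=m(t,\hat\theta_k(t)).
$$

This is the local estimator with kernel $K$ and bandwidth $2^{-k}$. For $k=0$ we replace $K$ by $1$, so that $\hat\mu_0$ is the global estimator.

For a signed measure $\eta$ and $t\in A$, define

$$
\Pi_k\eta(t)=D_k\,\eta(A),\qquad S_k\eta(t)=D_k\,\eta(A^*).
$$

A function $w$ is identified with the measure $w\,dx$. A measure on $\mathbb R\times\mathbb D$ enters through its covariate marginal.

### 2.3. Choice of the bandwidth

Write $W_{jk}=\|\hat\mu_j-\hat\mu_k\|$ and fix a constant $\lambda\ge1$. We perform one test for each pair $(k,r)$ such that $1\le k\le J$, $r$ is an integer power of $2$, $r\ge\lambda\sigma_k$, and $W_{jk}>r$ for some $j<k$. Take the *largest* such $j$ and put

$$
g=\frac{r}{W_{jk}}\,(S_j+S_k)|\hat\mu_j-\hat\mu_k|. \tag{2.2}
$$

The test raises an *alarm* if

$$
P_ng-q_Ng>\frac{r^2}{\lambda}+\frac{\lambda^2}{N}\log\frac r{\sigma_k}. \tag{2.3}
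$$

An alarm says that the sample has too many design points where the two fits disagree.

Let $\varrho_k$ be the largest $r$ for which some test $(k',r)$ with $k'\le k$ raises an alarm, and put $\varrho_k=0$ if there is none. Set $v_k=2\max\{\lambda\sigma_k,\varrho_k\}$ and define

$$
B_j=\max_{j\le k\le J}(W_{jk}-v_k)_+,\qquad
\hat k\in\arg\min_{0\le j\le J}(B_j+v_j),\qquad \hat\mu=\hat\mu_{\hat k}. \tag{2.4}
$$

## 3. Finite-sample theory

### 3.1. Assumptions

Throughout, $n\ge16$ and $0\le\epsilon\le1/4$. The following conditions involve a constant $\kappa\ge2$.

**(A0)** $U$ is strictly convex and twice continuously differentiable, $u(0)=0$, $|u|\le\kappa$ and $U''\le\kappa$. The function $H$ is twice continuously differentiable on $[-T,T]$, with $H'>0$.

**(A1)** $K$ is $\kappa$-Lipschitz and $0\le K\le1$. Moreover $K(z)\ge1/\kappa$ for $|z|_\infty\le1$, and $K(z)=0$ for $|z|_\infty\ge2$.

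**(A2)** $E_F[U''(Y-s)\mid X=x]\ge2/\kappa$ for all $s\in I$ and all $x$.

**(A3)** $\mu$ takes values in $I$, and $1/\kappa\le q\le\kappa$.

We call $F$ *regular* if it satisfies (A2) and (A3). Let $f_U$ be the density proportional to $e^{-U}$. We take $\kappa$ large enough that (A2) holds whenever $Y=\mu(X)+e$, with $\mu$ valued in $I$ and $e\sim f_U$ independent of $X$. This is possible because $s\mapsto\int U''(e-s)f_U(e)\,de$ is positive and continuous.

Constants $c,C>0$ depend only on $d,p,\kappa,T,H,U$, and on $\beta$ or $\Gamma$ where these appear below. A constant $C_\lambda$ may also depend on $\lambda$. The phrase "$\lambda$ sufficiently large" means $\lambda\ge C$.

**Remark 1.** No moment of $Y$ is required, and the errors may be asymmetric and heteroscedastic. For the pseudo-Huber loss, (A2) holds for some $\kappa$ if a fixed bounded interval has conditional probability at least $1/2$. For regular $F$ and $I$-valued $f$,

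$$
c\|f-\mu\|^2\le\mathcal R(f)-\mathcal R(\mu)\le C\|f-\mu\|^2. \tag{3.1}
$$

The results of this section therefore also hold for the excess Bregman risk.

### 3.2. An oracle inequality

The local lack of fit and the effect of the outliers at level $k$ are measured by

$$
b_k^2=\sum_{A\text{ of level }k}\ \min_{\theta\in\Theta_A}\int_{A^*}\{m(x,\theta)-\mu(x)\}^2dx,
\qquad
\chi_k^2=\epsilon\wedge\epsilon^2\|\Pi_kQ\|^2.
$$

We have $\epsilon^2\le\chi_k^2\le\epsilon\wedge\epsilon^2D_k$. The lower value corresponds to evenly spread outliers and the upper value to a single cluster. Lemma 1 below shows that the risk of $\hat\mu_k$ is at most $C(b_k^2+\sigma_k^2+\chi_k^2)$. An oracle who knew $\mu$, $\epsilon$ and $Q$ could thus guarantee the order

$$
\mathcal O_n=\min_{0\le k\le J}\,(b_k^2+\sigma_k^2+\chi_k^2).
$$

Define

$$
\Delta=\mathbf 1(n\epsilon^2>1)\,\min\left\{\epsilon,\frac{\log(2n\epsilon^2)}N\right\}.
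$$

**Theorem 1.** *Assume (A0) and (A1), and let $\lambda$ be sufficiently large. For every regular $F$, every $Q$ and every $N\ge0$, the estimator (2.4) satisfies*

$$
E\|\hat\mu-\mu\|^2\le C_\lambda(\mathcal O_n+\Delta).
$$

### 3.3. The exact price of adaptation

Fix $0<\beta\le p+1$. Let $\mathcal M(L)$ be the set of regular $F$ such that $b_k\le L2^{-k\beta}$ for all $k\ge0$. Thus $\mathcal M(0)$ is the parametric model.

These classes play the role of Sobolev balls around the model. Suppose that $|G\circ\mu|\le cT$ for a small $c$, and that $G\circ\mu$ is within Sobolev $W^{\beta,2}$ distance $L$ of a polynomial of degree $p$. Local polynomial approximation then shows that a regular $F$ belongs to $\mathcal M(CL)$.

Put

$$
\alpha=\frac{2\beta}{2\beta+d},\qquad
\varphi_L(s)=1\wedge\{s+L^{2(1-\alpha)}s^\alpha\},\qquad \varphi_\infty=1.
$$

An estimator $\check\mu$ is called *$(C_0,L_0)$-adaptive* if, **when there is no contamination**,

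$$
\sup_{F\in\mathcal M(L)}E\|\check\mu-\mu\|^2\le C_0\,\varphi_L(1/n)\quad\text{for all finite }L\le L_0 .
$$

This is the usual requirement on a bandwidth selector. The estimator may use both samples in any way.

**Theorem 2.** *Assume (A0), and let $0<\beta\le p+1$.*

*(i) For every $L\ge0$, every $N$ and every estimator $\check\mu$, even one that depends on $L$ and $\epsilon$,*

$$
\sup_{F\in\mathcal M(L),\,Q}E\|\check\mu-\mu\|^2\ge c\,\{\varphi_L(1/n)+\epsilon\wedge\varphi_L(\epsilon^2)\}.
$$

*(ii) For every $C_0$ there is $C_1$ with the following property. If $n\epsilon^2\ge C_1$, $L_0\in(0,\infty]$ and $\check\mu$ is $(C_0,L_0)$-adaptive, then*

$$
\sup_{F\in\mathcal M(0),\,Q}E\|\check\mu-\mu\|^2\ge c\,\{\Delta\wedge\varphi_{L_0}(\epsilon^2)\}.
$$

**Corollary 1.** *Assume (A0) and (A1), let $0<\beta\le p+1$, and let $C_0$ be sufficiently large. Suppose that $n\epsilon^2\le1$ or $n\epsilon^2\ge C_1$. Then, for all $L\ge0$ and $N\ge0$,*

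$$
\inf_{\check\mu}\ \sup_{F\in\mathcal M(L),\,Q}E\|\check\mu-\mu\|^2\asymp
\varphi_L(1/n)+\epsilon\wedge\varphi_L(\epsilon^2)+\Delta, \tag{3.2}
$$

*where the infimum is over $(C_0,\infty)$-adaptive estimators. This order is attained by $\hat\mu$, which does not depend on $\beta$, $L$ or $\epsilon$. If the infimum is taken over all estimators, (3.2) holds without $\Delta$.*

**Remark 2.** The case $L=0$ is (1.1). For example, take $\epsilon=n^{-1/4}$. The global estimator has risk of order $n^{-1/2}$ at the model. Without trusted data, every $(C_0,\infty)$-adaptive estimator has worst-case risk of order at least $n^{-1/4}$ there. With $N\asymp\sqrt n\log n$, the rule (2.4) recovers $n^{-1/2}$, and no smaller order of $N$ suffices for any such estimator.

If $N\ge n$, then $\Delta\le2\epsilon^2\le2\mathcal O_n$ for every $\epsilon$. In particular, adaptation is free when $q$ is known, since a trusted sample can then be simulated.

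**Remark 3.** It matters that outliers are added to the data. Suppose instead that $P$ is only known to be within total variation distance $\epsilon$ of $F$, with $n\epsilon^2\ge C_1$. Then every $(C_0,\infty)$-adaptive estimator has worst-case risk at least $c\epsilon$ on $\mathcal M(0)$, whatever the value of $N$. This is shown at the end of Section 6.3.

### 3.4. Designs for which no trusted sample is needed

Now let $N=0$, and suppose that $q$ is known to lie in a class $\mathcal Q$ of densities with values in $[1/\kappa,\kappa]$. Write $f_+$ and $f_-$ for the positive and negative parts of $f$. We call $\mathcal Q$ *$\Gamma$-balanced* if

$$
\|q'-q\|\le\Gamma\,\|(q'-q)_-\|\quad\text{for all }q,q'\in\mathcal Q.
$$

Informally, no admissible design looks like another one with a cluster added.

**Theorem 3.** *Assume (A0) and (A1), let $N=0$, and suppose that $\Pi_k\mathcal Q\subset\mathcal Q$ for all $k$. The following are equivalent.*

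*(a) There are a constant $C_0$ and estimators $\check\mu_n$ such that $E\|\check\mu_n-\mu\|^2\le C_0\mathcal O_n$ for all $n$, $\epsilon$, $Q$ and all regular $F$ with $q\in\mathcal Q$.*

*(b) $\mathcal Q$ is $\Gamma$-balanced for some $\Gamma<\infty$.*

*Under (b), one may use (2.4) with $\lambda$ sufficiently large and*

$$
v_k=\lambda(\sigma_k+\tau_k),\qquad \tau_k=\inf_{q'\in\mathcal Q}\big\|1\wedge|\Pi_k(P_n-q')|\big\|. \tag{3.3}
$$

**Remark 4.** Balance is not a smoothness condition. Consider the densities in $[1/\kappa,\kappa]$ with $q(x)+q(\mathbf 1-x)=2$ almost everywhere. This class is infinite-dimensional, contains arbitrarily rough members and is closed under each $\Pi_k$. It is $\sqrt2$-balanced, because differences of its members are antisymmetric.

## 4. Risk improvement for arbitrary estimators

Theorem 1 holds up to a constant factor. The comparison between local and global estimators in [21] concerns a difference of risks, which calls for leading constant one. We now obtain such a comparison under contamination. In Theorem 4 the covariate space and the covariate distribution $q$ are arbitrary.

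Let $f_0,\dots,f_M$, with $M\ge1$, be fixed $I$-valued functions, for instance estimators fitted on separate data. Think of $f_0$ as the global fit and of the others as increasingly flexible fits. Put $w_{jk}=|f_j-f_k|$ and

$$
\gamma_k=\max_{i,j\le k}\ \min\left\{\epsilon Qw_{ij},\ \frac{(\epsilon Qw_{ij})^2}{qw_{ij}^2}\right\},
$$

with $0/0=0$. This measures how much the outliers can distort comparisons among $f_0,\dots,f_k$. We have $\gamma_0=0$ and $\gamma_k\le C\epsilon$.

Define $\omega_k=\log(k+2)$, $\Lambda=\log\{(M+1)(1+n/N)\}$ and

$$
t_{jk}=P_nw_{jk}-q_N\Big(w_{jk}+\frac{w_{jk}^2}\lambda\Big),\qquad
p_k=\lambda\left\{\frac{\omega_k}n+\max_{j<k}\Big(t_{jk}-\frac{\lambda^2\Lambda}N\Big)_+\right\}.
$$

The maximum is taken to be zero if $k=0$ or $N=0$. For a probability vector $\pi$, let $f_\pi=\sum_k\pi_kf_k$. Put $\hat f=f_{\hat\pi}$, where $\hat\pi$ minimises the convex quadratic function

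$$
\sum_k\pi_k\Big\{P_nU(y-f_k)+p_k-\frac1{2\kappa}P_n(f_k-f_\pi)^2\Big\}. \tag{4.1}
$$

**Theorem 4.** *Assume only (A0) and (A2), and let $\lambda$ be sufficiently large. For every $Q$ and every $k\le M$,*

$$
E\mathcal R(\hat f)\le\mathcal R(f_k)+C_\lambda\left\{\frac{\omega_k}n+\epsilon^2+\gamma_k+\gamma_M\wedge\frac\Lambda N\right\}.
$$

Take $M=1$, with any bounded learner as $f_1$. On clean data, $\hat f$ is as good as the better of $f_0$ and $f_1$, up to $C_\lambda/n$. Under any contamination, and however badly the model is misspecified,

$$
E\mathcal R(\hat f)\le\mathcal R(f_0)+C_\lambda\left\{\frac1n+\epsilon^2+\epsilon\wedge\frac{\log(2+2n/N)}N\right\}. \tag{4.2}
$$

The constants here do not depend on the dimension. The last term in (4.2) cannot be improved.

**Theorem 5.** *Assume (A0), and let $\mathbb D=[0,1]^d$. For every $C_0$ there is $C_1$ such that, if $n\epsilon\ge C_1$ and $n\ge C_1N$, there are $I$-valued $f_0,f_1$ with the following property. Suppose that an estimator satisfies $E\mathcal R(\check f)\le\mathcal R(f_1)+C_0/n$ for every regular $F$ when there is no contamination. Then, for some regular $F$ and some $Q$, at contamination level $\epsilon$,*

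$$
E\mathcal R(\check f)\ge\mathcal R(f_0)+c\left\{\epsilon\wedge\frac{\log(n/N)}N\right\}.
$$

## 5. Discussion

A bounded score protects a fit at a fixed bandwidth, but it does not protect the choice of the bandwidth. Theorem 2 shows that no change of selection criterion repairs this. Theorems 1, 3 and 4 show that information on the covariates does, and that trusted responses are not needed.

The results have several limitations. The rates are determined up to constants, and Corollary 1 omits the window $1<n\epsilon^2<C_1$. The lower bounds use the error density $f_U$, whose logarithm is Lipschitz, and we do not claim the same logarithmic factor when the errors are known to be Gaussian. The loss $U$ is held fixed. Finally, $\lambda$ depends on the constants in the assumptions, and we have not studied its numerical calibration.

## 6. Proofs

### 6.1. Preliminary results

We use Bernstein's inequality in the following form. If $P_m$ is the empirical measure of $m$ independent draws from $P$, then with probability at least $1-2e^{-x}$,

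$$
|(P_m-P)g|\le\sqrt{2xPg^2/m}+x\|g\|_\infty/m. \tag{6.1}
$$

Realise (2.1) by marking each observation as an outlier with probability $\epsilon$. Let $\hat\epsilon$ be the fraction marked, and let $O$ be the part of $P_n$ carried by the marked observations. Then

$$
P_n=(1-\hat\epsilon)F+\nu+O,\qquad \nu=\frac1n\sum_{i\text{ unmarked}}(\delta_{(Y_i,X_i)}-F). \tag{6.2}
$$

By Chernoff's bound, the event $\mathcal E=\{\hat\epsilon\le2\max(\epsilon,n^{-1/2})\}$ fails with probability at most $e^{-\sqrt n/3}$. Its complement therefore contributes at most $C/n$ to any squared error. On $\mathcal E$ we have $\hat\epsilon\le1/2$.

For cells of the same level, $A'\subset A^*$ if and only if $A\subset A'^*$. Hence

$$
\int w\,S_kO\,dx=O(S_kw),\qquad \|S_kw\|\le5^d\|w\|,\qquad\|S_kw\|_\infty\le5^d\|w\|_\infty. \tag{6.3}
$$

Put $\hat\chi_k=\sqrt{\hat\epsilon}\wedge\|\Pi_kO\|$. This is nondecreasing in $k$, and $\hat\epsilon\le\hat\chi_k\le\|\Pi_kO\|\le\hat\epsilon\sqrt{D_k}$. Since $1\wedge S_kO\le S_k(1\wedge\Pi_kO)$ and each $nO(A)$ is binomial,

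$$
\|1\wedge S_kO\|\le5^d\|1\wedge\Pi_kO\|\le5^d\hat\chi_k,\qquad E\hat\chi_k^2\le\chi_k^2+\sigma_k^2. \tag{6.4}
$$

**Lemma 1.** *Assume (A0)–(A3). Then $b_k\le5^{d/2}b_j$ for $j\le k$. There are a random variable $\zeta\ge0$ with $E\zeta^2\le C/n$ and random functions $e_k\ge0$, none depending on the trusted sample, such that on $\mathcal E$, for all $k\le J$,*

$$
|\hat\mu_k-\mu|\le e_k+C(1\wedge S_kO),\qquad
\|e_k\|\le C(b_k+\sigma_k+\zeta),\qquad
\|\Pi_k\nu\|\le C(\sigma_k+\zeta).
$$

Let $F[q,\mu]$ denote the law with density $q(x)f_U(y-\mu(x))$, and put $\mu_0\equiv H(0)$. Since $\int uf_U=0$, the target of $F[q,\mu]$ is $\mu$. By (A0),

$$
f_U(y-s)\ge e^{-\kappa|s|}f_U(y). \tag{6.5}
$$

**Lemma 2.** *Let $\mu_1$ be $I$-valued, and suppose that $g=|\mu_1-\mu_0|$ satisfies $\kappa g\le\log2$ and $0<2\kappa\int g\le\epsilon$. Put $q_1=e^{\kappa g}/\int e^{\kappa g}$, $F_0=F[1,\mu_0]$ and $F_1=F[q_1,\mu_1]$. Both laws are regular, and $F_1=(1-\epsilon)F_0+\epsilon Q$ for some $Q$. If an estimator satisfies*

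$$
E\|\check\mu-\mu_1\|^2\le\tfrac1{16}\|g\|^2\exp(-2\kappa^2N\|g\|^2)
$$

*under uncontaminated sampling from $F_1$, then $E\|\check\mu-\mu_0\|^2\ge\|g\|^2/8$ under $(F_0,\epsilon,Q)$.*

Fix a nonzero $C^\infty$ function $\psi$ with values in $[0,1]$ and compact support in $(0,1)^d$.

**Lemma 3.** *Let the cubes $x_i+(0,h)^d\subset\mathbb D$ be disjoint, with total volume $V$. Put $\mu(x)=H\big(a\sum_i\psi((x-x_i)/h)\big)$, where $0<a\le c$ for a sufficiently small $c$. For $0<\beta\le p+1$ and all $k\ge0$, we have $b_k\le Ca\sqrt V\,h^{-\beta}2^{-k\beta}$.*

### 6.2. Proof of Theorem 1

**Proof.** Let $s$ attain the minimum in $\mathcal O_n$, and put $R=b_s+\sigma_s+\hat\chi_s+\zeta$. By (6.4) and Lemma 1, $ER^2\le C\mathcal O_n$.

Condition on the main sample and its marks, and assume that $\mathcal E$ holds. All functions (2.2) are now fixed. Write $\Pr'$ and $E'$ for probability and expectation over the trusted sample. Lemma 1 gives

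$$
\|\hat\mu_s-\mu\|\le CR,\qquad W_{sk}\le C\big(R+\sigma_k+\|1\wedge\Pi_kO\|\big)\quad(k\ge s). \tag{6.6}
$$

If $\hat k\le s$, then $W_{\hat ks}\le B_{\hat k}+v_s$. If $\hat k>s$, then $W_{s\hat k}\le B_s+v_{\hat k}$. In both cases the definition of $\hat k$ yields

$$
\|\hat\mu-\mu\|\le CR+2(B_s+v_s). \tag{6.7}
$$

The function $g$ of a test $(k,r)$ is constant on the cells of level $k$. By (6.3), $0\le g\le C$ and $\|g\|\le Cr$. Thus (6.1) gives, for $z>0$,

$$
\Pr{}'\Big\{|(q_N-q)g|>\frac{r^2}{4\lambda}+z\Big\}\le2\exp\Big(-\frac{Nz}{C\lambda}\Big). \tag{6.8}
$$

By (6.2) and Lemma 1,

$$
|(P_n-q)g-Og|\le Cr(\sigma_k+\zeta+\hat\epsilon). \tag{6.9}
$$

*Step 1: false alarms.* We show that $E'v_s^2\le C_\lambda R^2$. If $N=0$ there are no alarms, so let $N\ge1$. For a test $(k,r)$ with $k\le s$,

$$
Og\le C\min\{r\|\Pi_kO\|,\hat\epsilon\}\le C(r\hat\chi_k+\hat\chi_k^2).
$$

By (6.9), $(P_n-q)g\le C(rR+R^2)$. This is at most $r^2/(2\lambda)$ when $r\ge C_\lambda R$. For such $r$, an alarm requires

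$$
(q-q_N)g>\frac{r^2}{2\lambda}+\frac{\lambda^2}N\log\frac r{\sigma_k}.
$$

By (6.8), this has probability at most $2(\sigma_k/r)^3$ for large $\lambda$. Summing over powers of two,

$$
E'\varrho_s^2\le C_\lambda R^2+\sum_{k\le s}\sum_{r\ge\sigma_k}\frac{2\sigma_k^3}r\le C_\lambda R^2+8\sigma_s^2.
$$

This proves the claim. It remains to show that $E'B_s^2\le C_\lambda(R^2+\Delta)$.

*Step 2: bounds that do not use the alarms.* We have $v_k\ge2\lambda\sigma_k$. For large $\lambda$, (6.6) and (6.4) therefore give $B_s\le C(R+\sqrt{\hat\epsilon})$.

If $n\epsilon^2\le1$, then $\|\Pi_kO\|\le\hat\epsilon\sqrt{D_k}\le2\sigma_k$. In this case (6.6) gives $B_s\le CR$, as required.

If $n\epsilon^2>1$, then $\hat\epsilon\le2\epsilon$, and so $B_s^2\le C(R^2+\epsilon)$. It remains to prove, for $n\epsilon^2>1$ and $N\ge1$, that

$$
E'B_s^2\le C_\lambda\{R^2+\log(2n\epsilon^2)/N\}. \tag{6.10}
$$

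*Step 3: only one test matters for each $r$.* Let $k(r)$ be the least $k>s$ with $W_{sk}>r$. Call a power of two $r$ *relevant* if $k(r)$ exists and $r\ge\lambda\sigma_{k(r)}$. For relevant $r$ the test $(k(r),r)$ is performed, and its index $j$ is at least $s$. None of this depends on the trusted sample.

Suppose that $B_s=W_{sk}-v_k>0$, and choose $r$ with $r<W_{sk}\le2r$. Then $r>\max\{\lambda\sigma_k,\varrho_k\}$ and $k(r)\le k$. So $r$ is relevant and the test $(k(r),r)$ raises no alarm. With $\max\emptyset=0$, it follows that

$$
B_s\le2\max\{r\text{ relevant}:\ (k(r),r)\text{ raises no alarm}\}. \tag{6.11}
$$

*Step 4: missed alarms.* Fix a relevant $r$ with $r\ge\lambda R$. Write $k=k(r)$, let $j$ and $g$ belong to this test, and put $w=|\hat\mu_j-\hat\mu_k|$. Lemma 1 and (6.3) give

$$
\|w\|^2\le\|w\|(\|e_j\|+\|e_k\|)+C\,O\{(S_j+S_k)w\}.
$$

Since $s\le j<k$, for large $\lambda$ we have

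$$
\|e_j\|+\|e_k\|\le C(R+\sigma_k)\le Cr/\lambda\le\|w\|/2.
$$

Consequently $Og\ge c_1r^2$, where $c_1>0$ does not depend on $\lambda$. This has two consequences.

First, (6.9) gives $(P_n-q)g\ge c_1r^2-Cr^2/\lambda\ge c_1r^2/2$.

Second, $c_1r^2\le\|g\|\|\Pi_kO\|\le Cr\epsilon\sqrt{D_k}$. Hence $r/\sigma_k\le C\sqrt n\,\epsilon$, and $\log(r/\sigma_k)\le C\log(2n\epsilon^2)$.

Take $\lambda\ge8/c_1$ and put $r_0^2=C_\lambda\{R^2+\log(2n\epsilon^2)/N\}$, with $C_\lambda$ large. For relevant $r\ge r_0$, the threshold in (2.3) is at most $c_1r^2/4$. The absence of an alarm then forces $(q_N-q)g\ge c_1r^2/4\ge2r^2/\lambda$. By (6.8), this has probability at most $2\exp(-Nr^2/C_\lambda)$. From (6.11),

$$
E'B_s^2\le4r_0^2+8\sum_{r\in2^{\mathbb Z}}r^2e^{-Nr^2/C_\lambda}\le4r_0^2+\frac{C_\lambda}N.
$$

This is (6.10). Squaring (6.7) and taking expectations completes the proof. □

### 6.3. Proof of Theorem 2 and Corollary 1

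**Proof.** For part (i) we use only laws $F[1,\mu]$, so the trusted sample carries no information.

*The sampling term.* The choice $Q=F$ gives clean data. By (A0) and $\int uf_U=0$, the Kullback–Leibler divergence between $F[1,\mu]$ and $F[1,\mu']$ is at most $\kappa\|\mu-\mu'\|^2/2$. Two constant regression functions at distance $c/\sqrt n$ give the lower bound $c/n$.

For $k\le J$, place bumps of height $a=c\min\{L2^{-k\beta},\sigma_k\}$, as in Lemma 3, on an arbitrary subset of the cells of level $k$. All these laws lie in $\mathcal M(L)$. Changing one cell gives an $n$-sample divergence of at most $Cna^2/D_k\le1$. Assouad's lemma [23, Chapter 2] yields the lower bound $ca^2$. Maximising over $k$, and combining with the bound $c/n$, gives $c\varphi_L(1/n)$.

*The contamination term.* Let $\epsilon>0$, and suppose that $\kappa\int|\mu_1-\mu_0|\le\epsilon$. By (6.5), the pointwise maximum of the densities of $F[1,\mu_0]$ and $F[1,\mu_1]$ has mass at most $1+\epsilon$. After normalisation it dominates $1-\epsilon$ times each density, so it is an $\epsilon$-contamination of both laws, as in [6]. One of the two risks is then at least $\|\mu_1-\mu_0\|^2/4$. A constant shift of size $c\epsilon$ gives the lower bound $c\epsilon^2$, already on $\mathcal M(0)$.

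Next fix a small $c_0>0$. For $c_0^2\epsilon^2\le\rho\le c_0^2\epsilon$, put

$$
a=\frac\rho{c_0\epsilon}\le c_0,\qquad h^d=\frac{c_0^2\epsilon^2}\rho\le1,\qquad \mu_1(x)=H(a\psi(x/h)).
$$

Then $g=|\mu_1-\mu_0|$ satisfies $g\le Cc_0$, $\int g\le Cc_0\epsilon$ and $\|g\|^2\asymp\rho$. For small $c_0$, the conditions on $g$ in Lemma 2 hold. By Lemma 3, $\mu_1$ has radius $L_\rho=C\sqrt\rho\,h^{-\beta}$. Substitution gives, for a constant $C_2$,

$$
L_\rho^{2(1-\alpha)}s^\alpha=C_2\,\rho\,(s/\epsilon^2)^\alpha\qquad(s>0). \tag{6.12}
$$

Let $\rho_*=\epsilon\wedge\varphi_L(\epsilon^2)$ and $\rho=c_3\rho_*$, where $c_3\le\min\{c_0^2/2,\,1/(2C_2)\}$. If $\rho<c_0^2\epsilon^2$, the bound $c\epsilon^2$ is enough. Otherwise $\rho_*\ge2\epsilon^2$, and so

$$
L^{2(1-\alpha)}\epsilon^{2\alpha}\ge\rho_*/2\ge C_2\rho.
$$

By (6.12), $L_\rho\le L$. The two-point bound now gives $c\rho$, which proves (i).

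*Part (ii).* Use the same construction with $\rho_*=\Delta\wedge\varphi_{L_0}(\epsilon^2)$. As before, we may assume that $\rho\ge c_0^2\epsilon^2$, and then $L_\rho\le L_0$. The law $F_1$ of Lemma 2 belongs to $\mathcal M(L_\rho)$. Adaptivity and (6.12) bound the risk under uncontaminated sampling from $F_1$ by

$$
C_0\varphi_{L_\rho}(1/n)\le CC_0\,\rho\,(n\epsilon^2)^{-\alpha}. \tag{6.13}
$$

We have $N\rho\le c_3\log(2n\epsilon^2)$. For small $c_3$ and $n\epsilon^2\ge2$, this gives

$$
\exp(-2\kappa^2N\|g\|^2)\ge(n\epsilon^2)^{-\alpha/2}.
$$

The risk condition in Lemma 2 therefore holds once $(n\epsilon^2)^{\alpha/2}\ge CC_0$. Since $F_0\in\mathcal M(0)$, part (ii) follows.

*Corollary 1.* For $s\ge1/n$, balancing the two terms shows that

$$
1\wedge\min_{k\le J}\{L^24^{-k\beta}+sD_k\}\le C\varphi_L(s).
$$

Apply this with $s=1/n$ and $\chi_k^2\le\epsilon$, and then with $s=1/n+\epsilon^2$ and $\chi_k^2\le\epsilon^2D_k$. On $\mathcal M(L)$ we obtain

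$$
1\wedge\mathcal O_n\le C\{\varphi_L(1/n)+\epsilon\wedge\varphi_L(\epsilon^2)\}.
$$

The loss is bounded, so Theorem 1 gives the upper bound in (3.2). Taking $\epsilon=0$ shows that $\hat\mu$ is $(C_0,\infty)$-adaptive for large $C_0$. Theorem 2 gives the lower bound, because $\mathcal M(0)\subset\mathcal M(L)$. The balancing level above depends only on $n,\beta,L,\epsilon$. By Lemma 1 and (6.4), the estimator at that fixed level attains the rate without $\Delta$.

*Remark 3.* Take $\rho=c_0^2\epsilon$. By (6.5), $F[1,\mu_1]$ is within total variation distance $\epsilon$ of $F[1,\mu_0]$, and both laws have the same design. Under sampling from $F[1,\mu_1]$, the right side of (6.13) bounds $E\|\check\mu-\mu_1\|^2$. For large $n\epsilon^2$, the triangle inequality gives $E\|\check\mu-\mu_0\|^2\ge c\epsilon$. □

### 6.4. Proof of Theorem 3

**Proof.** *(b) implies (a).* Use (3.3), with $s$ and $R$ as in Section 6.2, and work on $\mathcal E$. Inequalities (6.6) and (6.7) remain valid. Taking $q'=q$ in (3.3) and using (6.2) gives $\tau_s\le CR$. Hence $v_s\le C_\lambda R$.

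For $k\ge s$, choose $q'$ that attains the infimum in $\tau_k$ to within $\sigma_k$, and put $f=\Pi_k(q'-q)$. By (6.2),

$$
\Pi_kO-f=\Pi_k(P_n-q')+\hat\epsilon\,\Pi_kq-\Pi_k\nu.
$$

Thus $z=1\wedge|\Pi_kO-f|$ satisfies $\|z\|\le C(\tau_k+\sigma_k+R)$.

Since $\Pi_kO\ge0$ and $|f|\le\kappa$, we have $f_-\le\kappa z$. Both $\Pi_kq$ and $\Pi_kq'$ belong to $\mathcal Q$, so balance gives $\|f\|\le\Gamma\kappa\|z\|$. Also $1\wedge\Pi_kO\le z+|f|$. Now (6.6) gives $W_{sk}\le C(R+\sigma_k+\tau_k)$. For large $\lambda$ this implies $B_s\le CR$, and (6.7) proves (a).

*(a) implies (b).* Take distinct $q,q'\in\mathcal Q$, and put $f=q'-q$ and $\eta=\int f_-\le\|f_-\|$. If $\eta>1/4$, then $\|f\|\le\kappa\le4\kappa\|f_-\|$.

Otherwise put $\epsilon=\eta/(1+\eta)$ and $\mu_1=\mu_0+cf_+$. Here $c\le\kappa^{-2}$ is small enough that $\mu_0+c\kappa\in I$. Let $F_0=F[q,\mu_0]$ and $F_1=F[q',\mu_1]$.

Where $f>0$, we have $\log(q'/q)\ge f/\kappa\ge\kappa cf$. By (6.5), the density of $F_1$ dominates that of $F_0$ there. Where $f\le0$, the reverse inequality holds. The maximum of the two densities thus has mass $1+\eta$, and its normalisation can be written as

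$$
P=(1-\epsilon)F_0+\epsilon Q_0=(1-\epsilon)F_1+\epsilon Q_1 .
$$

The covariate density of $\epsilon Q_1$ is $f_-/(1+\eta)$.

In the first representation, $k=0$ gives $\mathcal O_n\le1/n+\|f_-\|^2$. In the second, $\chi_k\le\|f_-\|$ for all $k$. Moreover $b_k\to0$, since $\mu_1$ is an $L^2$ limit of continuous $I$-valued functions and the model contains all constants in $I$. So $\limsup_n\mathcal O_n\le\|f_-\|^2$ in both representations.

The data have the same law in both. Letting $n\to\infty$ in (a), we get

$$
c^2\|f_+\|^2=\|\mu_1-\mu_0\|^2\le4C_0\|f_-\|^2.
$$

This proves (b). □

### 6.5. Proof of Theorem 4

**Proof.** In this proof the constants $C$ depend only on $\kappa$ and the length of $I$. Fix $s\le M$ and write

$$
a=\frac1{2\kappa},\quad \pi=\hat\pi,\quad \bar F=(1-\epsilon)F,\quad d_k=f_k-f_s,\quad d_\pi=\sum_k\pi_kd_k,
$$

and $\ell_k=U(y-f_k)-U(y-f_s)$. The strong convexity in (A2) gives

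$$
D:=(1-\epsilon)\{\mathcal R(\hat f)-\mathcal R(f_s)\}\le\sum_k\pi_k\bar F(\ell_k-2ad_k^2)+2a\bar Fd_\pi^2.
$$

The derivative of (4.1) at $\pi$ in the direction of the vertex $s$ is nonnegative. That is,

$$
0\le p_s-\sum_k\pi_k\{P_n(\ell_k-ad_k^2)+p_k\}-2aP_nd_\pi^2.
$$

Adding the two inequalities gives

$$
D\le p_s-\sum_k\pi_k(a\bar Fd_k^2+p_k)+\sum_{j,k}\pi_j\pi_k(\bar F-P_n)g_{jk}, \tag{6.14}
$$

where $g_{jk}=\ell_k-ad_k^2+2ad_jd_k$ satisfies $|g_{jk}|\le Cw_{sk}$.

Apply (6.1) with $x=2\omega_j+2\omega_k+z$ and take a union bound. This gives a variable $Z\ge0$ with $EZ\le C$ such that, for all $j,k$ and all $\eta\in(0,1]$,

$$
|(P_n-P)g|\le\eta Pw^2+\frac{C(\omega_j+\omega_k+Z)}{\eta n} \tag{6.15}
$$

for both $(g,w)=(g_{jk},w_{sk})$ and $(g,w)=(w_{jk},w_{jk})$. Note that $Pw^2\le qw^2+C\epsilon Qw$.

Use (6.15) with $\eta=a/4$ in (6.14), together with $\bar F=P-\epsilon Q$ and $\epsilon\le1/4$. We obtain

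$$
D\le p_s+\frac{CZ}n+\max_kT_k,\qquad
T_k=C_2\epsilon Qw_{sk}-\frac a2qw_{sk}^2+\frac{C_2\omega_k}n-p_k, \tag{6.16}
$$

for a constant $C_2$. The definition of $\gamma_k$ implies

$$
\epsilon Qw_{ij}\le\eta\,qw_{ij}^2+\gamma_k/\eta\qquad(i,j\le k,\ 0<\eta\le1). \tag{6.17}
$$

Hence, for $\lambda\ge C_2$, we have $T_k\le C\gamma_s$ when $k\le s$, and $T_k\le C\gamma_M$ for all $k$. This proves the theorem when $N=0$.

Let $N\ge1$. By (6.1), there is $Z'\ge0$ with $\Pr(Z'>x)\le(M+1)^2e^{-x}$ such that, for all $w=w_{jk}$ and $\eta\in(0,1]$,

$$
|(q_N-q)(w+w^2/\lambda)|\le\eta\,qw^2+\frac{CZ'}{\eta N}. \tag{6.18}
$$

In particular $EZ'\le C\Lambda$ and $E(Z'-2\Lambda)_+\le N/n$. For $w=w_{jk}$ we have the identity

$$
t_{jk}=\epsilon Qw-\epsilon qw-\frac{qw^2}\lambda+(P_n-P)w+(q-q_N)\Big(w+\frac{w^2}\lambda\Big). \tag{6.19}
$$

We first bound $p_s$. Take $\eta=1/(3\lambda)$ in (6.15) and (6.18), and use (6.17). For $j<s$ this gives

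$$
t_{js}\le C_\lambda\Big(\gamma_s+\frac{\omega_s+Z}n\Big)+\frac{C\lambda Z'}N.
$$

For large $\lambda$, $(C\lambda Z'-\lambda^2\Lambda)_+\le C\lambda(Z'-2\Lambda)_+$. Therefore $Ep_s\le C_\lambda(\gamma_s+\omega_s/n)$.

Finally let $k>s$ and $w=w_{sk}$. We have $\epsilon qw\le\eta qw^2+\epsilon^2/\eta$. For a small fixed $\eta$, (6.19) gives

$$
t_{sk}\ge\frac{\epsilon Qw}2-\Big(3\eta+\frac1\lambda\Big)qw^2-\frac C\eta\Big(\epsilon^2+\frac{\omega_k+Z}n+\frac{Z'}N\Big).
$$

Choose $\eta$, and then $\lambda$, so that $2C_2(3\eta+1/\lambda)\le a/2$. For large $\lambda$,

$$
T_k\le2C_2t_{sk}-p_k+C\Big(\epsilon^2+\frac{\omega_k+Z}n+\frac{Z'}N\Big)
\le C_\lambda\Big(\epsilon^2+\frac Zn+\frac{\Lambda+Z'}N\Big).
$$

Combining this with $T_k\le C\gamma_M$, we get

$$
E\max_{k>s}(T_k)_+\le C_\lambda\{\epsilon^2+1/n+\gamma_M\wedge(\Lambda/N)\}.
$$

Taking expectations in (6.16) completes the proof. □

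### 6.6. Proof of Theorem 5

**Proof.** Take $f_0=\mu_0$ and $f_1=\mu_1=\mu_0+a\mathbf 1_S$, where $a$ is a small fixed constant. Choose the volume of $S$ so that

$$
\rho:=\|f_1-f_0\|^2=c\{\epsilon\wedge N^{-1}\log(n/N)\}.
$$

For small $c$, the conditions on $g$ in Lemma 2 hold. By (3.1), the squared error under uncontaminated sampling from $F_1$ is at most $CC_0/n$. It therefore suffices to show that $n\rho\exp(-2\kappa^2N\rho)$ exceeds $16CC_0$.

If $N\rho\le1$, this quantity is at least $c\min\{n\epsilon,n/N\}\ge cC_1$. If $N\rho>1$ and the constant in $\rho$ is small, it is at least $(n/N)(n/N)^{-1/2}\ge\sqrt{C_1}$. For large $C_1$, Lemma 2 and (3.1) give the result. □

### 6.7. Proof of Lemmas

**Proof of Lemma 1.** If $A'\subset A$ are cells, then $A'^*\subset A^*$ and $\Theta_A\subset\Theta_{A'}$. Each point lies in at most $5^d$ sets $A'^*$ of a given level. Using the minimiser for $A$ in all its subcells gives $b_k^2\le5^db_j^2$.

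*The stochastic term.* Fix a cell $A$ of level $k$, and let $K_t$ be the weight used at $t\in A$. Let $\mathcal F_A$ consist of $\pm\mathbf 1_A$ and the functions

$$
K_t(x)\,u(y-m(x,\theta))\,H'(\theta^T\tilde x)\,\vartheta^T\tilde x,
\qquad t\in A,\quad\theta\in\Theta_A,\quad\sup_{A^*}|\vartheta^T\tilde x|\le1.
$$

Put $\xi_k=D_k\sup_{f\in\mathcal F_A}|\nu f|$ on $A$. Then $|\Pi_k\nu|\le\xi_k$.

The class $\mathcal F_A$ has envelope $C\mathbf 1_{A^*}$. Its nonindicator members are $C$-Lipschitz in $(2^kt,\theta,\vartheta)$ for the supremum norm, when polynomials are normed by their supremum on $A^*$. Its covering numbers at radius $\eta\le1$ are thus at most $(C/\eta)^C$.

Condition on the marks. The maximal inequality [24, Theorem 2.14.1] bounds the $L^2$ norm of an empirical supremum by a constant times the uniform entropy integral times the $L^2$ norm of the envelope. It gives $E\sup_{\mathcal F_A}|\nu f|^2\le C/(nD_k)$. Hence $E\|\xi_k\|^2\le C\sigma_k^2$.

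By duality, $\|\xi_k\|$ is the supremum of $\nu f$ over the separable class

$$
f=\sqrt{D_k}\sum_Aa_Af_A,\qquad f_A\in\mathcal F_A,\quad\sum_Aa_A^2\le1.
$$

The sets $A^*$ have bounded overlap, so $Ff^2\le C$ and $|f|\le C\sqrt{D_k}\le C\sqrt n$.

Talagrand's inequality, in the form of [2], applies to a class with $Ff^2\le v$ and $|f|\le b$. It states that the supremum exceeds twice its mean plus $C(\sqrt{vx/n}+bx/n)$ with probability at most $e^{-x}$. Taking $x=\sqrt{D_k}+z$ gives, for a constant $C_3$,

$$
\Pr\{\|\xi_k\|>C_3\sigma_k+Cz/\sqrt n\}\le e^{-\sqrt{D_k}-z}\qquad(z\ge0).
$$

These bounds are summable in $k$. Hence $\zeta=\max_{k\le J}(\|\xi_k\|-C_3\sigma_k)_+$ satisfies $E\zeta^2\le C/n$.

*The local error.* Let $\theta_A$ attain the minimum in the definition of $b_k$, and put

$$
b_A^2=D_k\int_{A^*}\{m(x,\theta_A)-\mu(x)\}^2dx.
$$

Fix $t\in A$. Write $\hat\theta=\hat\theta_k(t)$, $\delta=\sup_{A^*}|(\hat\theta-\theta_A)^T\tilde x|$, and

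$$
\ell=D_kK_t\,\{U(y-m(x,\hat\theta))-U(y-m(x,\theta_A))\}.
$$

Then $P_n\ell\le0$. Integrating the derivative along the segment from $\theta_A$ to $\hat\theta$ gives $|\nu\ell|\le\delta\,\xi_k(t)$. Since $u$ is bounded, $|O\ell|\le C\delta\,S_kO(t)$. By (A0)–(A3),

$$
F\ell\ge cD_k\int_A\{m(x,\hat\theta)-\mu(x)\}^2dx-Cb_A^2\ge c\delta^2-Cb_A^2.
$$

The last step uses $H'\ge c$ and, after rescaling, the equivalence of norms on polynomials of degree at most $p$.

On $\mathcal E$, (6.2) now yields

$$
\delta^2\le Cb_A^2+C\delta\{\xi_k(t)+S_kO(t)\},
$$

and hence $\delta\le C\{b_A+\xi_k(t)+S_kO(t)\}$.

Put $e_k=|m(\cdot,\theta_A)-\mu|+C(b_A+\xi_k)$ on $A$. Then $|\hat\mu_k-\mu|\le e_k+CS_kO$ and $\|e_k\|\le C(b_k+\sigma_k+\zeta)$. As $|\hat\mu_k-\mu|\le C$, we may replace $S_kO$ by $1\wedge S_kO$. □

**Proof of Lemma 2.** Let $z=\int e^{\kappa g}$. Then $1\le z\le1+2\kappa\int g\le1+\epsilon$. Thus $4/5\le q_1\le2$, and both laws are regular. By (6.5), $F_1\ge F_0/z\ge(1-\epsilon)F_0$, which defines $Q$.

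The main sample has the same law in the two situations. Only the trusted sample differs. Using $e^x\le1+x+x^2$ for $|x|\le1$, we find

$$
\int\frac1{q_1}=\int e^{\kappa g}\int e^{-\kappa g}\le\exp(2\kappa^2\|g\|^2).
$$

The likelihood ratio of the full data therefore has second moment at most $\exp(2\kappa^2N\|g\|^2)$ under $F_1$.

Consider the event $\{\|\check\mu-\mu_0\|\le\|g\|/2\}$. By Markov's inequality, its probability under $F_1$ is at most $\frac14\exp(-2\kappa^2N\|g\|^2)$. By the Cauchy–Schwarz inequality, its probability under $(F_0,\epsilon,Q)$ is at most $1/2$. The risk there is at least $\|g\|^2/8$. □

**Proof of Lemma 3.** If $2^{-k}>h$, the zero polynomial gives $b_k^2\le Ca^2V$.

If $2^{-k}\le h$, use the zero polynomial whenever $A^*$ misses all the cubes. The other sets $A^*$ have total volume at most $CV$. On each of them use a Taylor polynomial of $G\circ\mu$ of degree $p$. Its error is at most $Ca(2^kh)^{-(p+1)}$, and it is bounded by $Ca\le T$.

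Hence $b_k\le Ca\sqrt V\min\{1,(2^kh)^{-(p+1)}\}$. The claim follows because $\beta\le p+1$. □
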